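# Critical Stepsize of Continuous Gradient Projection Systems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the explicit autonomous systems that combine linearly, with scalar coefficients, finitely many state variables, one gradient, and one projection. We require only that rest points correspond to minimizers and that the system converge on scalar quadratics of small curvature. For convex functions whose gradient has a given Lipschitz bound, we prove an exact alternative. Either the system has a screw motion of constant speed on some two-set feasibility problem in a Hilbert space, or its trajectories are minimizing on every problem that is bounded from below. In the second case, if a minimizer exists, they converge weakly and the values converge at the rate $o(1/t)$. As a consequence, averaging past projections with a unimodal probability kernel of rational Laplace transform works for every stepsize if and only if the kernel is nonincreasing. For Antipin's second-order system with friction $\gamma>0$, the critical stepsize is $(\gamma+\gamma^2)/L$ up to absolute constants, where $L$ is the Lipschitz bound. With friction $\alpha/t$, that system has nonconvergent trajectories on a strongly convex problem in $\mathbb R^4$, for all sufficiently small stepsizes.

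**Key Words.** Gradient projection methods, dissipative dynamical systems, critical stepsize, weak convergence, heavy ball with friction, periodic orbits.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. We write $P_C$ for the projection onto a nonempty closed convex set $C\subset H$ and $\delta_C$ for the indicator function of $C$. The function $\phi:H\to\mathbb R$ to be minimized over $C$ is convex, and its gradient is $L$-Lipschitz continuous.

Bolte (Ref. 1), extending work of Antipin (Ref. 2), studied the system

$$\text{(CGP)}\qquad \dot x+x-P_C[x-\mu\nabla\phi(x)]=0.$$

He proved that its feasible trajectories are minimizing and, when a minimizer exists, converge weakly with the rate $O(1/t)$ in value. The striking point is that this holds for every stepsize $\mu>0$. The proof rests on a Lyapunov function adapted to this one equation.

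Many other systems are built from the same two operations. The classical example is Antipin's second-order system

$$\text{(CGP)}_\gamma\qquad \ddot x+\gamma\dot x+x-P_C[x-\mu\nabla\phi(x)]=0.$$

Attouch and Alvarez (Ref. 3) obtained weak convergence for $\gamma^2>2$ and $\mu L\le2$. Boţ and Csetnek (Ref. 4) refined this condition and allowed longer steps under stronger friction. To our knowledge, no stepsize was known to work for $\gamma\le1$, and it was not known whether any restriction is necessary. Without constraints, none is needed (Alvarez, Ref. 5). There are also systems with extrapolation (Ref. 6) and primal-dual systems (Ref. 7), each with its own sufficient conditions.

In this paper, we determine when the conclusions of Ref. 1 hold for an arbitrary system of this kind. The only obstruction is a *helix*, an orbit that turns at constant speed around two convex sets. Such orbits are screw lines in the sense of von Neumann and Schoenberg (Ref. 8). Section 2 defines the systems and their helices. In Section 3, we attach to each system a number $\ell^*\in[0,+\infty]$ such that convergence holds on all problems when $\mu L<\ell^*$, whereas a helix exists when $\mu L\ge\ell^*$. Scalar products of velocities and gradients are constant along a helix, so the criterion can be applied without finding a Lyapunov function.

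Section 4 explains why (CGP) needs no stepsize restriction. Formula (4) of Ref. 1 expresses $x(t)$ as an exponentially weighted average of past projections. We show that, among unimodal weights with rational Laplace transform, exactly the nonincreasing ones allow every stepsize. Moreover, no equation $b(d/dt)x=P_C[x-\mu\nabla\phi(x)]$ of order at least two does so. In Section 5, we prove that the critical value of $\text{(CGP)}_\gamma$ satisfies

$$(\gamma+\gamma^2)/2<\ell^*\le150(\gamma+\gamma^2),\qquad\forall\gamma>0.$$

Section 6 shows that, with the vanishing friction of Su, Boyd, and Candès (Ref. 9), even arbitrarily small stepsizes fail.

The closest general results come from control theory. The multipliers of Zames and Falb (Ref. 10) and the integral quadratic constraints of Refs. 11–12 give sufficient conditions for stability. Kharitenko and Scherer (Ref. 13) proved that the multiplier test is also necessary for a dimension-free $\ell^2$ gain bound, for a stable discrete-time linear part and one nonlinearity. For the discrete heavy ball method on strongly convex functions, Goujaud, Taylor, and Dieuleveut (Ref. 14) built rotating cycles from the squared distance to a convex hull; see also Ref. 15. We borrow symmetrization by time shifts from Refs. 13–14, the distance construction from Ref. 14, and a continuation argument from Ref. 11. The new difficulty is that, without strong convexity, there is no exponential stability, and there may be no equilibrium at all. We must distinguish arbitrarily slow descent from true oscillation, and produce an actual orbit at the threshold itself.

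## 2. Gradient Projection Systems

**2.1. Hypotheses and Normal Form.** We absorb the stepsize by setting $f=\mu\phi$ and $\ell=\mu L$, and we allow a proximal map in place of the projection. An *$\ell$-problem* consists of a Hilbert space $H$, a convex function $f$ with $\ell$-Lipschitz gradient, and a proper lower semicontinuous convex function $g$. We set $\Phi=f+g$. For $g=\delta_C$, we have $\operatorname{prox}_g=P_C$.

Fix a real $d\times d$ matrix $A$, columns $B_1,B_2$, rows $E_1,E_2$, and numbers $e_1,e_2$ with $e_1e_2=0$. For $\xi,v\in H^d$ and $x,u,y,n\in H$, consider the linear relations

$$v=A\xi+B_1u+B_2n,\qquad x=E_1\xi+e_1n,\qquad y+n=E_2\xi+e_2u.\tag{1}$$

The associated gradient projection system consists of (1) and

$$\text{(GPS)}\qquad \dot\xi=v,\qquad u=\nabla f(x),\qquad y=\operatorname{prox}_g(y+n).$$

The last equation means $n\in\partial g(y)$. Since $e_1e_2=0$, the two nonlinear maps are evaluated one after the other. For (CGP), one takes $\xi=x$, $v=-u-n$, and $y+n=x-u$. We assume the following.

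$(\mathscr H_1)$ For each $(x,u)\in\mathbb R^2$, the relations (1) with $v=0$ have a unique real solution $(\xi,y,n)$, and it satisfies $y=x$, $n=-u$.

$(\mathscr H_2)$ For $H=\mathbb R$, $g=0$, and $f(x)=hx^2/2$, all the trajectories converge whenever $h\ge0$ is small enough.

The first hypothesis identifies rest points with minimizers. The second is necessary for any convergence theorem.

**Lemma 2.1.** There exist columns $p,r$, rows $\kappa,\lambda$, and a matrix $R$ such that (1) is equivalent to

$$\xi=px+ru+Rv,\qquad y=x+\kappa v,\qquad n=-u-\lambda v.\tag{2}$$

Moreover, $\sigma:=\lambda p>0$.

**Proof.** By $(\mathscr H_1)$, the linear map $(\xi,u,n)\mapsto(x,u,v)$ of $\mathbb R^{d+2}$ is injective, hence bijective, and $y-x$ and $u+n$ vanish when $v=0$. This gives (2).

If $\sigma=0$, then $x=t$, $u=0$, $v=p$ is a divergent trajectory for $f=g=0$. If $\sigma<0$, then for small $s>0$ the equation

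$$h=-s\lambda(I-sR)^{-1}(p+hr)$$

has a small positive solution $h$. In that case, $x=e^{st}$, $u=hx$, $v=s(I-sR)^{-1}(p+hr)x$ is a divergent trajectory with $n=0$. Both cases contradict $(\mathscr H_2)$. $\square$

A *motion* is a triple $(x,u,v)$ of locally Lipschitz curves on $\mathbb R$ such that $\dot\xi=v$, where $\xi,y,n$ are defined by (2). Motions form a vector space containing the constant triples $(x_0,u_0,0)$. The trajectories of (GPS) are the motions with $u=\nabla f(x)$ and $n\in\partial g(y)$.

In Sections 2 and 3, $K$ denotes constants that depend only on the coefficients of (1) and on an upper bound for $\ell$. By (2), every motion satisfies

$$\begin{aligned}\frac1{2\sigma}\frac d{dt}|\lambda\xi|^2+\langle u,x\rangle+\langle n,y\rangle&=\frac1\sigma\langle\lambda v,\lambda ru+\lambda Rv\rangle-\langle u+\lambda v,\kappa v\rangle\\&\le K|v|(|u|+|v|).\end{aligned}\tag{3}$$

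**2.2. Global Existence and First Estimates.** For an $\ell$-problem, $x,u,y,n,v$ are $K$-Lipschitz functions of $\xi$. Hence, each initial state generates a unique trajectory on $\mathbb R$, and

$$|\dot x|+|\dot u|+|\dot y|+|\dot n|+|\dot v|\le K|v|\ \text{ a.e.},\qquad |v(t+s)|\le e^{K|s|}|v(t)|.\tag{4}$$

The subgradient inequalities at two nearby times show that $g(y)$ is locally Lipschitz, with derivative $\langle n,\dot y\rangle$ a.e. Also,

$$\zeta:=\nabla f(y)+n\in\partial\Phi(y),\qquad|\zeta|\le|u+n|+\ell|y-x|\le K|v|.\tag{5}$$

Set

$$F=f(x)+\langle u,y-x\rangle+g(y),\qquad W=\langle u+n,\dot y\rangle+\langle\dot u,y-x\rangle.$$

Then,

$$0\le\Phi(y)-F\le K|v|^2,\qquad\dot F=W,\qquad|W|\le K|v|^2.\tag{6}$$

Recall from Ref. 16, Theorem 18.15, that

$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\frac1{2\ell}|\nabla f(x')-\nabla f(x)|^2.\tag{7}$$

For a curve $c$, write $\Delta_\tau c(t)=c(t+\tau)-c(t)$. From (7) and the convexity of $g$, we get, for all real $t,\tau$,

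$$\int_0^\tau\langle\Delta_su(t),\dot x(t+s)\rangle\,ds\ge\frac{|\Delta_\tau u(t)|^2}{2\ell},\qquad\int_0^\tau\langle\Delta_sn(t),\dot y(t+s)\rangle\,ds\ge0,\tag{8}$$

$$\langle\Delta_\tau u,\Delta_\tau x\rangle\ge|\Delta_\tau u|^2/\ell,\qquad\langle\Delta_\tau n,\Delta_\tau y\rangle\ge0.\tag{9}$$

Note that $W$, (8), and (9) are unchanged when constants are added to $x$ and $u$.

**Definition 2.1.** An *$\ell$-helix* is a $\mathscr C^1$ motion in a Hilbert space, with $v\not\equiv0$, that has the following two properties.

(i) There is a strongly continuous group $(U_t)$ of linear isometries, with no nonzero fixed vector, such that $(\dot x,u,v)(t)=U_t(\dot x,u,v)(0)$.

(ii) For all $t\in\mathbb R$,

$$\langle u(0),x(0)-x(t)\rangle\ge\frac{|u(t)-u(0)|^2}{2\ell},\qquad\langle n(0),y(0)-y(t)\rangle\ge0.\tag{10}$$

This definition involves only $\ell$ and the coefficients of (1). Differentiating (10) at $t=0$ gives

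$$\langle u,\dot x\rangle=\langle n,\dot y\rangle=0.\tag{11}$$

**Lemma 2.2.** An $\ell$-helix is a trajectory, with constant nonzero speed $|\dot\xi|$, for the $\ell$-problem $f=(\ell/2)\operatorname{dist}^2(\cdot,Q)$, $g=\delta_C$, where

$$C=\overline{\operatorname{conv}}\{y(t):t\in\mathbb R\},\qquad Q=\overline{\operatorname{conv}}\{x(t)-u(t)/\ell:t\in\mathbb R\}.$$

**Proof.** Put $z=x-u/\ell$. Since $|u|$ is constant, the first inequality in (10) reads $\langle u(0),z(0)-z(t)\rangle\ge0$. Applying $U_s$, we see that $u(s)$ is normal to $Q$ at $z(s)$. Thus, $P_Qx(s)=z(s)$ and $\nabla f(x(s))=u(s)$. Likewise, $n(s)$ is normal to $C$ at $y(s)$. $\square$

## 3. Convex Minimization

**3.1. Asymptotic Behavior.** Define

$$\ell^*=\inf\{\ell>0:\text{an }\ell\text{-helix exists}\}\in[0,+\infty].$$

Along a trajectory, set

$$\mathscr E(t)=\Phi(y(t))-\inf\Phi+|\dot\xi(t)|^2.$$

For $z\in H$, let $\xi_z=pz+r\nabla f(z)$. This is a rest point when $z\in\operatorname{argmin}\Phi$.

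**Theorem 3.1.** Assume $(\mathscr H_1)$ and $(\mathscr H_2)$, and let $0<\ell<+\infty$.

If $\ell\ge\ell^*$, there exists an $\ell$-helix. Hence, some $\ell$-problem with $g=\delta_C$ and $f\ge0$ has a trajectory of constant nonzero speed.

If $\ell<\ell^*$, there exists $K$ such that, for every $\ell$-problem with $\inf\Phi>-\infty$, every trajectory has the following properties:

(i) $\mathscr E(t)+\int_s^{+\infty}|\dot\xi|^2\le K\mathscr E(s)$ for $t\ge s$, and $\mathscr E(t)\to0$ as $t\to+\infty$.

(ii) If $z\in\operatorname{argmin}\Phi$, then $\mathscr E(t)\le K|\xi(0)-\xi_z|^2/(1+t)$ for $t\ge0$, and $\mathscr E(t)=o(1/t)$.

(iii) If $\operatorname{argmin}\Phi\neq\emptyset$, then $x(t)$ and $y(t)$ converge weakly to the same minimizer.

In particular, if $\dot\xi\to0$ on all the feasibility problems of Lemma 2.2, then (i)–(iii) hold on all $\ell$-problems that are bounded from below. The heart of the proof is that, in the absence of helices, $F$ dissipates up to boundary terms.

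**Proposition 3.1.** If there is no $\ell$-helix, then there exist $\ell'>\ell$ and $\theta,M>0$ such that every trajectory of every $\ell'$-problem satisfies

$$F(T)-F(0)+\theta\int_0^T|v|^2\le M\big(|v(0)|^2+|v(T)|^2\big),\qquad\forall T>0.\tag{12}$$

**Proof.** Otherwise, for each $k\ge1$, there are a trajectory $(x_k,u_k,v_k)$ of an $(\ell+1/k)$-problem in a space $H_k$ and a time $T_k$ that violate (12) with $\theta=1/k$ and $M=k$. Put $I_k=\int_0^{T_k}|v_k|^2$, which is positive. By (6),

$$\frac{|v_k(0)|^2+|v_k(T_k)|^2}{I_k}\to0,\qquad\liminf_{k\to\infty}\frac1{I_k}\int_0^{T_k}W_k\ge0.\tag{13}$$

We shall build an $\ell$-helix.

(a) *Averaging.* Give $L^2(0,T_k;H_k)$ the scalar product $I_k^{-1}\int_0^{T_k}\langle\cdot,\cdot\rangle\,dt$. In this space, define the motion

$$x^k(s)=\Delta_sx_k(\cdot),\qquad u^k(s)=\Delta_su_k(\cdot),\qquad v^k(s)=v_k(\cdot+s).$$

We have $x^k(0)=u^k(0)=0$ and $|v^k(0)|=1$. By (4), these curves are Lipschitz on each bounded interval, uniformly in $k$. By Fubini's theorem, they satisfy (8) and (9) with $\ell+1/k$ in place of $\ell$.

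Suppose that scalar functions $\psi_k$ satisfy $|\psi_k|\le c|v_k|^2$, with $c$ independent of $k$. Then (4) and (13) give

$$\frac1{I_k}\int_0^{T_k}[\psi_k(t+\tau)-\psi_k(t)]\,dt\to0,\tag{14}$$

locally uniformly in $\tau$. In particular, the function $W^k$ of the averaged motion satisfies $\liminf_k\int_0^1W^k\ge0$.

(b) *Passing to the limit.* Consider the scalar products $\langle c^k(s),\tilde c^k(s')\rangle$, where $c,\tilde c$ range over $x$, $u$, and the components of $v$. By Ascoli's theorem, they converge locally uniformly along a subsequence. The limit is a positive semidefinite kernel. It is therefore the Gram kernel of locally Lipschitz curves $(x,u,v)$ in a Hilbert space $\mathscr K$, which we take to be the closed span of their values.

The relation $\xi(s)-\xi(0)=\int_0^sv$ and the inequalities (9) can be expressed through the Gram kernel, so they pass to the limit. Integrals of the form $\int\langle c,d\tilde c\rangle$ also converge. Indeed, for uniformly Lipschitz curves, their Riemann–Stieltjes sums have an error bounded by a constant times the mesh. Thus, $(x,u,v)$ is a motion satisfying (8) and (9), with

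$$x(0)=u(0)=0,\qquad|v(0)|=1,\qquad\int_0^1W\ge0.$$

By (14), the Gram kernel of the family $\{\Delta_sx(t),\Delta_su(t),v(t+s)\}_{s\in\mathbb R}$ does not depend on $t$. Consequently, the formulas

$$U_tx(s)=\Delta_sx(t),\qquad U_tu(s)=\Delta_su(t),\qquad U_tv(s)=v(t+s)$$

define a strongly continuous group of linear isometries of $\mathscr K$. The curves are differentiable at some time, hence at all times by these formulas, and $(\dot x,\dot u,\dot v)(t)=U_t(\dot x,\dot u,\dot v)(0)$. In particular, $W$ is a nonnegative constant.

(c) *The curve $u$ is bounded.* Apply (3) to the motion $\Delta_\tau(x,u,v)$. Since $|\lambda\Delta_\tau\xi|$ is constant, (9) gives

$$|\Delta_\tau u|^2/\ell\le K|\Delta_\tau v|\,(|\Delta_\tau u|+|\Delta_\tau v|).$$

As $|\Delta_\tau v|\le2$, the curve $u$ is bounded. It is the orbit of $0$ under the group of affine isometries $w\mapsto U_tw+u(t)$, and this group fixes the circumcenter $w_0$ of that orbit. Hence, $u(t)=w_0-U_tw_0$.

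Let $\Pi$ be the orthogonal projection onto the fixed vectors of $(U_t)$. Subtracting the constant $w_0-\Pi w_0$ from $u$, we may assume that

$$u(t)=U_tu(0),\qquad\Pi u=0,\qquad n(t)=U_tn(0).$$

(d) *There is no drift.* Let $\bar x=\Pi\dot x(0)$. We have $v=p\dot x+r\dot u+R\dot v$ and $\Pi\dot u=0$, $\Pi\dot v=0$. Thus, $\Pi v=p\bar x$ and $\Pi n=-\sigma\bar x$. The scalar products $\langle u,\dot x\rangle$ and $\langle n,\dot y\rangle$ are constant, so (8) becomes

$$\begin{aligned}\tau\langle u,\dot x\rangle+\langle u(0),x(0)-x(\tau)\rangle&\ge|u(\tau)-u(0)|^2/(2\ell),\\ \tau\langle n,\dot y\rangle+\langle n(0),y(0)-y(\tau)\rangle&\ge0.\end{aligned}\tag{15}$$

By the mean ergodic theorem, $x(\tau)/\tau$ and $y(\tau)/\tau$ tend to $\bar x$ as $\tau\to\pm\infty$. Dividing (15) by $\tau$ and taking both limits yields

$$\langle u,\dot x\rangle=0,\qquad\langle n,\dot y\rangle=-\sigma|\bar x|^2.$$

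Since $\langle u,y-x\rangle$ is constant,

$$0\le W=\langle u,\dot x\rangle+\langle n,\dot y\rangle+\frac d{dt}\langle u,y-x\rangle=-\sigma|\bar x|^2.$$

Therefore $\bar x=0$, and (15) reduces to (10). Finally, $\Pi$ vanishes on all the vectors that span $\mathscr K$, so $\Pi=0$. We have obtained an $\ell$-helix, a contradiction. $\square$

**3.2. Proof of Theorem 3.1.** We first show that (i)–(iii) hold whenever (12) is valid for all $\ell$-problems. Constants may now depend on $\theta$ and $M$.

By (6) and (12), $\int_0^T|v|^2\le K(\mathscr E(0)+|v(T)|^2)$. Letting $T\to+\infty$ along a suitable sequence gives

$$v\in L^2(0,+\infty;H^d)\quad\Longrightarrow\quad\int_0^{+\infty}|v|^2\le K\mathscr E(0).\tag{16}$$

The point is to remove the premise.

(a) *Strongly convex problems.* Let $f$ be $m$-strongly convex, with $m>0$ so small that $(\mathscr H_2)$ applies to $h=m$. Translate the minimizer to $0$ and move a linear term from $f$ to $g$, so that $\nabla f(0)=0\in\partial g(0)$. This only subtracts a constant motion from each trajectory.

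We have $|v|\le K|\xi|$. By (5), $m|y|\le|\zeta|$ and $\Phi(y)-\Phi(0)\le|\zeta||y|$. Hence, by (2), the quantities $|\xi|^2$, $|v|^2$, and $\mathscr E$ are comparable, uniformly over such problems.

Call such a problem *stable* if $v\in L^2(0,+\infty;H^d)$ for all its trajectories. For a stable problem, (16) gives $\int_s^{+\infty}|\xi|^2\le K_m|\xi(s)|^2$, so this integral decays exponentially in $s$. Since $|\dot\xi|\le K|\xi|$, the integral also dominates a fixed multiple of $|\xi(s)|^2$. Thus, there is a time $T_m$, the same for all stable problems, such that

$$|\xi(T_m)|\le|\xi(0)|/4.\tag{17}$$

For $\beta\in[0,1]$, define a problem of the same class by

$$f_\beta=\beta f+(1-\beta)\frac m2|\cdot|^2,\qquad\operatorname{prox}_{g_\beta}=\beta\operatorname{prox}_g+(1-\beta)I.$$

Here, we use that a convex combination of proximal maps is a proximal map (Moreau, Ref. 17). For $\beta=0$, the system is linear and its only rest point is $0$, so it is stable by $(\mathscr H_2)$.

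The vector fields for $\beta$ and $\beta'$ differ by at most $K|\beta-\beta'||\xi|$. By (17) and Gronwall's lemma, there is $\eta>0$, independent of $\beta$, with the following property. If problem $\beta$ is stable and $|\beta'-\beta|\le\eta$, then all the trajectories of problem $\beta'$ satisfy $|\xi(T_m)|\le|\xi(0)|/2$. Problem $\beta'$ is then stable. We reach $\beta=1$ in finitely many steps.

(b) *Convex problems.* Replace $f$ by $f^\delta=(1-\delta)f+(\delta\ell/2)|\cdot|^2$, keeping $g$ and $\xi(0)$. As $\delta\downarrow0$, the curves $v^\delta,y^\delta,n^\delta$ converge locally uniformly to $v,y,n$. Moreover,

$$\inf(f^\delta+g)\ge(1-\delta)\inf\Phi+\delta\inf\big(\tfrac\ell2|\cdot|^2+g\big),\qquad g(y^\delta)\le g(y)+\langle n^\delta,y^\delta-y\rangle,$$

and the last infimum is finite. Hence, $\limsup_{\delta\to0}\mathscr E^\delta(0)\le\mathscr E(0)$. The constant in (16) does not depend on $\delta$, so $\int_0^{+\infty}|v|^2\le K\mathscr E(0)$ for the original problem.

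By (4) and (5), the derivatives of $|v|^2$ and $\Phi(y)$ are bounded in absolute value by $K|v|^2$. Since the system is autonomous, this proves the inequality in (i). It also shows that $v(t)\to0$ and that $\Phi(y(t))$ has a limit.

(c) *Values.* Let $z\in\operatorname{dom}g$ and $u_z=\nabla f(z)$. By (7) and the convexity of $g$,

$$\langle u-u_z,x-z\rangle+\langle n+u_z,y-z\rangle\ge F-\Phi(z)+\frac{|u-u_z|^2}{2\ell}-\langle u-u_z,y-x\rangle.$$

Apply (3) to the motion $(x-z,u-u_z,v)$, then use (6) and Young's inequality. We obtain the following counterpart of inequality (8) of Ref. 1:

$$\frac1{2\sigma}\frac d{dt}|\lambda(\xi-\xi_z)|^2+\Phi(y)-\Phi(z)+\frac{|u-u_z|^2}{4\ell}\le K|v|^2.\tag{18}$$

Integrating over $[0,t]$ and dividing by $t$ gives $\lim\Phi(y(t))\le\Phi(z)$. This completes (i).

Now let $z$ be a minimizer. Then $|v|+|y-z|\le K|\xi-\xi_z|$, so $\mathscr E(0)\le K|\xi(0)-\xi_z|^2$ by (5). By (18), $\int_0^{+\infty}\mathscr E\le K|\xi(0)-\xi_z|^2$. Since (i) gives $t\mathscr E(t)\le K\int_{t/2}^t\mathscr E$ and $\mathscr E(t)\le K\mathscr E(0)$, assertion (ii) follows.

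(d) *Weak convergence.* For each minimizer $z$, (18) shows that $|\lambda(\xi-\xi_z)|$ converges and that $u-u_z\in L^2$. As $\dot u$ is bounded on $\mathbb R_+$, we get $u\to u_z$. Hence, $\lambda(\xi-\xi_z)-\sigma(y-z)\to0$, and $|y-z|$ converges. By (i) and weak lower semicontinuity, every weak cluster point of $y$ is a minimizer. By Opial's lemma (Ref. 18), these two facts imply that $y$ converges weakly to a minimizer. Since $x-y\to0$, (iii) is proved.

(e) *The threshold.* If $\ell<\ell^*$, Proposition 3.1 supplies (12). If $\ell>\ell^*$, an $\ell$-helix exists, because (10) weakens as $\ell$ increases. Suppose finally that $\ell=\ell^*$ and that there is no $\ell$-helix. By Proposition 3.1 and the steps above, (i) holds for some $\ell'>\ell^*$. This contradicts Lemma 2.2 applied to an $\ell'$-helix. $\square$

## 4. Systems without Stepsize Restriction

Let $a,b$ be real polynomials with $\deg a<\deg b=d$ and $a(0)=b(0)=1$. Assume that the roots of $b$ have negative real parts, and consider

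$$\text{(CGP)}_\rho\qquad b(d/dt)w=P_C[x-\mu\nabla\phi(x)],\qquad x=a(d/dt)w.$$

Here, $\rho$ is the exponential polynomial on $\mathbb R_+$ whose Laplace transform is $a/b$; we extend it by $0$ to negative times. Up to an exponentially decaying term, $x(t)=\int_0^t\rho(t-s)y(s)\,ds$, where $y$ is the projected point. The choice $\rho(t)=e^{-t}$ gives (CGP).

With $\xi=(w,\dots,w^{(d-1)})$ and $y+n=x-u$, this system has the form (GPS) and satisfies $(\mathscr H_1)$. If $\rho\ge0$, it also satisfies $(\mathscr H_2)$. Indeed, $|a(s)/b(s)|<1$ for $\operatorname{Re}s\ge0$, $s\ne0$, and $(a/b)'(0)<0$. So, for $0\le h<1$, the characteristic polynomial $b-(1-h)a$ has no root in the closed right half-plane, except for a simple root at $0$ when $h=0$.

**Theorem 4.1.**

(i) If $\rho$ is nonincreasing on $\mathbb R_+$, then $\ell^*=+\infty$.

(ii) If $\rho(0)<\max\rho$, then for all large $\ell$ there is a finite-dimensional $\ell$-problem, with $g=\delta_C$ and with a minimizer, that has a nonconstant periodic trajectory.

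Consequently, if $\rho$ is nonnegative and unimodal, then $\ell^*=+\infty$ if and only if $\rho$ is nonincreasing on $\mathbb R_+$.

Nonincreasing kernels play a similar role for scalar Volterra equations; see Londen (Ref. 19).

**Proof.** (i) Here $\rho\ge0$. Suppose that a helix exists. Its curves grow at most linearly on $\mathbb R$, so the stability of $b$ shows that $w$ is determined by $y$ and that $x=\rho*y$. Put $G_s=y(t)-y(t-s)$. Integration by parts gives

$$\dot x(t)=\int_0^{+\infty}(-\rho'(s))\,G_s\,ds.$$

Thus, $\langle n,\dot x\rangle\ge0$ by (10). Since $y-x=-u-n$, (11) yields $\langle y-x,\dot x\rangle\le0$.

On the other hand, $\int_0^{+\infty}\rho(s)|y(t-s)-x(t)|^2ds$ does not depend on $t$. When we differentiate it, the term containing $\dot x$ vanishes because $x=\rho*y$. An integration by parts then gives

$$0=\int_0^{+\infty}(-\rho')\big[|y-x|^2-|y-x-G_s|^2\big]ds=2\langle y-x,\dot x\rangle-\int_0^{+\infty}(-\rho')|G_s|^2ds.$$

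By analyticity, $-\rho'>0$ a.e. Hence, $y$ is constant, $w$ is constant, and $v=0$, a contradiction.

(ii) We first construct $\omega,c>0$ and a real trigonometric polynomial $\Gamma$ of period $2\pi/\omega$ such that, with $\Psi=\rho*\Gamma$,

$$\Gamma(t)-\Gamma(0)\ge c(1-\cos\omega t),\qquad\Psi(0)-\Psi(t)\ge c(1-\cos\omega t).\tag{19}$$

Let $0<t_1\le t_2$ be the first and last maximum points of $\rho$, and let $\psi(t)=\rho(t+t_1)+\rho(t+t_2)$. The supremum of $\psi$ outside any neighborhood of $0$ is less than $\psi(0)$. By analyticity, $\psi''(t)<0$ for $0<|t|\le2\eta$, for some $\eta\in(0,t_1/2)$. Set $I=[-\eta,\eta]$.

Smooth two unit masses at $-t_1$ and $-t_2$ by a narrow mollifier, then periodize with a large period $2\pi/\omega$. The resulting function $\Gamma_0\ge0$ vanishes on $I$. Since $\rho$ decays exponentially, $\rho*\Gamma_0$ has a negative second derivative on $I$ and, modulo the period, attains its maximum only in the interior of $I$.

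For small $\epsilon>0$, these two properties persist when $\Gamma_0(t)$ is replaced by

$$\Gamma_0(t)+\epsilon\,[1-\cos\omega(t-s)],\qquad s\in I.$$

The maximum point of the convolution is then a continuous function of $s$ from $I$ to $I$, so it has a fixed point. Translating this point to $0$ gives a smooth function satisfying (19).

Now consider the periodic $\mathscr C^2$ functions with $\Gamma'(0)=\Psi'(0)=0$. In this space, the validity of (19) for some $c>0$ is an open condition. The space is closed and of finite codimension, so its trigonometric polynomials are dense in it. This provides $\Gamma$, of some degree $N$.

In $\mathbb C^N$ with its real scalar product, let $U_t=\operatorname{diag}(e^{ik\omega t})_{1\le k\le N}$ and $y(t)=U_t(1,\dots,1)$. Let $w$ be the periodic solution of $b(d/dt)w=y$, so that $x=\rho*y$. Choose $q\in\mathbb C^N$ such that $\langle q,y(t)\rangle+\Gamma(t)$ is constant, and set

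$$n=\Lambda U_tq-y,\qquad u=x-\Lambda U_tq.$$

Then $y+n=x-u$, and

$$\begin{aligned}\langle n(0),y(0)-y(t)\rangle&=\Lambda[\Gamma(t)-\Gamma(0)]-\tfrac12|y(t)-y(0)|^2,\\ \langle u(0),x(0)-x(t)\rangle&=\Lambda[\Psi(0)-\Psi(t)]+\tfrac12|x(t)-x(0)|^2.\end{aligned}$$

The squared increments of $y$ and $u$ are $O(1-\cos\omega t)$. By (19), taking first $\Lambda$ and then $\ell$ large gives (10). Lemma 2.2, which does not use $(\mathscr H_2)$, turns this motion into a trajectory. Averaging over a period shows that $0\in C\cap Q$, so $0$ is a minimizer. $\square$

**Corollary 4.1.** Let $b$ be a nonconstant real polynomial with $b(0)=1$. Suppose that all the solutions of $b(d/dt)x=P_C[x-\mu\nabla\phi(x)]$ converge, for every $\mu>0$ and every solvable finite-dimensional convex problem with Lipschitz gradient. Then this equation is (CGP), up to the unit of time.

**Proof.** Taking $C=\{0\}$ shows that the roots of $b$ have negative real parts. If $\deg b\ge2$, then $\rho(0)=0$, and Theorem 4.1(ii) applies. $\square$

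**Remark 4.1.** Take $b(s)=1+\gamma s+s^2$ and $a(s)=1+\beta s$, with $\gamma\ge2$ and $0\le\beta\le1$. This is a second-order system with extrapolation, of the type considered in Ref. 6. Its kernel is positive for $t>0$, the derivative $\rho'$ vanishes at most once, and $\rho'(0)=1-\beta\gamma$. Hence, every stepsize is allowed if and only if $\beta\gamma\ge1$.

## 5. Critical Stepsize of the Second-Order System

The system $\text{(CGP)}_\gamma$ satisfies $(\mathscr H_1)$ and $(\mathscr H_2)$ for every $\gamma>0$. Let $\ell^*(\gamma)$ be its critical value.

**Theorem 5.1.** For all $\gamma>0$,

$$(\gamma+\gamma^2)/2<\ell^*(\gamma)\le150(\gamma+\gamma^2).$$

More precisely:

(i) $\ell^*(\gamma)>\gamma$ if $\gamma<1$, and $\ell^*(\gamma)\ge(1+\gamma)^2$ if $\gamma\ge1$.

(ii) Let $\ell=6(1+4\gamma)^2$, or let $\gamma\le1/16$ and $\ell=10\gamma$. Then some $\ell$-problem in $\mathbb R^4$, with $g=\delta_C$ and with a minimizer, has a nonconstant periodic trajectory.

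**Proof.** The first assertion follows from (i) and (ii), since $6(1+4\gamma)^2\le150(\gamma+\gamma^2)$ for $\gamma\ge1/16$.

(i) Take an $\ell$-helix, scaled so that $|\dot x|=1$. Put $w=\gamma\dot x+\ddot x$, so that $y=x+w$ and $n=-u-w$. The scalar product of two orbits of $(U_t)$ is constant. In particular, $\langle\dot x,\ddot x\rangle=0$. Set

$$s=|\ddot x|^2,\qquad\chi=\langle\dot u,\dot x\rangle=-\langle u,\ddot x\rangle.$$

We have $s>0$, because $\dot x$ is not a fixed vector.

By (11), $0=\langle u+w,\dot x+\dot w\rangle=\gamma-\langle\dot u,w\rangle$. Hence, $\langle\dot u,\ddot x\rangle=\gamma(1-\chi)$. By (9), $|\dot u|^2\le\ell\chi$. Bessel's inequality for the orthogonal pair $\dot x,\ddot x$ now gives

$$\gamma^2(1-\chi)^2\le s\chi(\ell-\chi).\tag{20}$$

In particular, $0<\chi\le\ell$.

Since $|\Delta_\tau x|$ is constant, $\langle\Delta_\tau w,\Delta_\tau x\rangle=-|\Delta_\tau\dot x|^2$. Adding the inequalities (9), we get

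$$|\Delta_\tau u|^2/\ell\le|\Delta_\tau\dot x|^2-\langle\Delta_\tau u+\Delta_\tau w,\Delta_\tau w\rangle.$$

For two orbits $c,\tilde c$ of $(U_t)$, the Cesàro limit in $\tau$ of $\langle\Delta_\tau c,\Delta_\tau\tilde c\rangle$ is $2\langle c,\tilde c\rangle$, by the mean ergodic theorem. Thus, $|u|^2/\ell\le1+\chi-\gamma^2-s$. As $|u|^2\ge\chi^2/s$,

$$s+\chi^2/(\ell s)\le1+\chi-\gamma^2.\tag{21}$$

*Case 1: $\gamma\ge1$.* By (21), $\chi(1-2/\sqrt\ell)\ge\gamma^2-1\ge0$. Hence, $\ell\ge4$ and $\ell-2\sqrt\ell\ge\gamma^2-1$. This means $\ell\ge(1+\gamma)^2$.

*Case 2: $\gamma<1$.* Suppose that $\ell=\gamma$. The identity

$$\ell^2(1-\chi)^2-4(1-\ell)\chi(\ell-\chi)=[\ell-(2-\ell)\chi]^2$$

and (20) give $s\ge4(1-\gamma)$. But $\chi-\chi^2/(\ell s)\le\ell s/4\le s/4$, so (21) gives $3s/4\le1-\gamma^2<2(1-\gamma)$, a contradiction. Thus, there is no $\gamma$-helix, and $\ell^*>\gamma$ by Theorem 3.1.

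(ii) For $\omega,h>0$, put $\eta=\gamma(h-1)/\omega$. In $\mathbb C^2$, let

$$x(t)=\big(e^{i\omega t},\,e^{2i\omega t}/\sqrt2\big),\qquad u=\big((h+i\eta)x_1,\,(h-i\eta)x_2\big),$$

and let $y=x+\gamma\dot x+\ddot x$, $n=x-y-u$. With $\vartheta=\omega t$, each inequality in (10) has the form $\operatorname{Re}\sum_{k=1}^2c_k(1-e^{ik\vartheta})\ge0$. When $c_1=\alpha_1+ij$ and $2c_2=\alpha_2-ij$, with $\alpha_1,\alpha_2,j$ real, the left-hand side equals

$$(1-\cos\vartheta)\,[\alpha_1+\alpha_2(1+\cos\vartheta)+j\sin\vartheta].$$

The bracket is a quadratic form in $\sin(\vartheta/2)$ and $\cos(\vartheta/2)$. It is nonnegative if

$$\alpha_1>0,\qquad\alpha_1(\alpha_1+2\alpha_2)\ge j^2.\tag{22}$$

For the first inequality in (10), $c_k=\bar u_k(x_k-u_k/\ell)$, which gives

$$\alpha_1=\alpha_2=h-(h^2+\eta^2)/\ell,\qquad j=-\eta.\tag{23}$$

For the second, $c_k=\bar n_ky_k$, which gives

$$\begin{aligned}\alpha_1&=(h-\omega^2)(\omega^2-1)-\gamma^2(h-1+\omega^2),\\ \alpha_2&=(h-4\omega^2)(4\omega^2-1)+2\gamma^2(h-1-2\omega^2),\qquad j=\eta(1-2\omega^2).\end{aligned}\tag{24}$$

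Take first $\omega=1+4\gamma$, $h=4\omega^2$, and $\ell=6\omega^2$. Then $|\eta|\le4\gamma\omega\le\omega^2$. In (23), $\alpha_1\ge7\omega^2/6\ge|j|$. In (24), $\alpha_2\ge0$ and

$$\alpha_1\ge\omega^2(3\omega^2-3-5\gamma^2)\ge8\gamma\omega^3\ge|j|.$$

Next, for $\gamma\le1/16$, take $\omega=1/2$, $h=2\gamma$, and $\ell=10\gamma$. Then $|\eta|\le2\gamma$. In (23), $\alpha_1\ge6\gamma/5$, so $3\alpha_1^2\ge j^2$. In (24), $\alpha_1\ge3/32$, $2\alpha_2\ge-6\gamma^2\ge-1/32$, and $|j|\le1/16$.

So (22) holds in all cases, and Lemma 2.2 applies. As before, $0\in C\cap Q$ is a minimizer. $\square$

## 6. Vanishing Friction

Since $\ell^*(\gamma)\to0$ as $\gamma\to0$, one expects small stepsizes to fail for

$$\ddot x+(\alpha/t)\dot x+x-P_C[x-\mu\nabla\phi(x)]=0.\tag{25}$$

For $C=H$, this is the equation of Ref. 9. We show that a single problem defeats all small stepsizes.

**Theorem 6.1.** There exist a compact convex set $C\subset\mathbb R^4$, a $\mathscr C^\infty$ function $\phi$ with $I/2\le\nabla^2\phi\le2I$, and $\mu_0>0$ with the following property. For all $\mu\in(0,\mu_0)$ and $\alpha>0$, equation (25) has a solution on $(0,+\infty)$ that does not converge as $t\to+\infty$ and whose speed has a positive limit.

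We need an instance of the classical method of truncated asymptotic series (Wasow, Ref. 20).

**Lemma 6.1.** Let $G$ be a $\mathscr C^\infty$ map from a neighborhood of $0$ in $\mathbb R^N\times\mathbb R$ to $\mathbb R^N$. Assume that $G(0,0)=0$ and that $\Lambda=\partial_zG(0,0)$ is invertible with simple eigenvalues. Then $\dot z=G(z,1/t)$ has a solution tending to $0$ as $t\to+\infty$.

**Proof.** Since $\Lambda$ is invertible, we can determine $z_1,z_2,\dots$ recursively so that $Z_M=\sum_{j=1}^Mz_jt^{-j}$ solves the equation up to $O(t^{-M-1})$. For $e=z-Z_M$, the equation becomes $\dot e=\Lambda e+\mathscr R(t,e)$, with $\mathscr R(t,0)=O(t^{-M-1})$. For large $t$, the map $\mathscr R(t,\cdot)$ is $c/t$-Lipschitz on $\{|e|\le1/t\}$, with $c$ independent of $M$.

Let $\|e\|_M=\sup_{t\ge t_0}t^M|e(t)|$. Solve $\dot e-\Lambda e=\psi$ by integrating from $t_0$ on the stable subspace of $\Lambda$, and from $+\infty$ on the complementary spectral subspace. Since $\Lambda$ is diagonalizable, this gives $\|e\|_M\le(c'/M)\|\psi\|_{M+1}$ for large $t_0$, with $c'$ independent of $M$. Choose $M\ge\max(2,2cc')$, and then $t_0$ large. The equation for $e$ is now a fixed-point equation for a contraction of a ball in the norm $\|\cdot\|_M$. $\square$

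**Proof of Theorem 6.1.** (a) *The problem.* Identify $\mathbb R^4$ with $\mathbb C^2$. Set $J=\operatorname{diag}(i,2i)$, $Y=(1,1)$, and

$$C=\operatorname{conv}\{e^{\vartheta J}Y:\vartheta\in\mathbb R\},\qquad\phi(x)=\tfrac12|x|^2+\epsilon\,\varphi(|x|)\big(|x_1|^2-\tfrac{81}{64}\big)\operatorname{Im}(\bar x_1^2x_2).$$

Here, $\varphi$ is a smooth compactly supported function equal to $1$ on $[0,3]$, and $\epsilon>0$ is small enough for the Hessian bounds to hold. The maps $P_C$ and $T=I-\mu\nabla\phi$ commute with $e^{\vartheta J}$. Define

$$X_\Omega=(I+\Omega^2J^2)^{-1}Y,\qquad X^0=X_{1/3}=(9/8,9/5),\qquad N(X)=\langle T(X),JY\rangle.$$

Let $0\le\mu<1/9$. We have $T(X^0)=(1-\mu)X^0$, so $N(X^0)=0$ and

$$dN(X^0)JX^0=\langle JT(X^0),JY\rangle>0.$$

Thus, $\Sigma=\{N=0\}$ is a smooth hypersurface near $X^0$.

For $X\in\Sigma$ close to $X^0$, the vector $n=T(X)-Y$ is orthogonal to $JY$ and close to a vector $n^0$ with positive entries. The trigonometric polynomial $\langle n,Y-e^{\vartheta J}Y\rangle$ then has a double zero at $0$ and is close to $n_1^0(1-\cos\vartheta)+n_2^0(1-\cos2\vartheta)$. It is therefore nonnegative, and $P_CT(X)=Y$.

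(b) *Rotating frame.* On $\Sigma\times\mathbb C^2$, consider

$$\dot X=V-\Omega JX,\qquad\dot V=Y-X-\Omega JV-\frac\alpha tV,\qquad\Omega=\frac{dN(X)V}{dN(X)JX}.\tag{26}$$

The choice of $\Omega$ keeps $X$ on $\Sigma$. If $X$ stays close to $X^0$ and $\dot\vartheta=\Omega$, then $x=e^{\vartheta J}X$ solves (25), with $\dot x=e^{\vartheta J}V$. Without the friction term, $(X^0,V^0)=(X^0,JX^0/3)$ is a rest point of (26), with $\Omega=1/3$. Let $\Lambda_\mu$ be the linearization at this point. It acts on a space of dimension $7$ and depends continuously on $\mu$.

(c) *Invertibility for $\mu>0$.* An element $(\delta X,\delta V)$ of the kernel satisfies $\delta X=\delta\Omega\,\partial_\Omega X_\Omega$ at $\Omega=1/3$, and $\delta X$ must be tangent to $\Sigma$. For real $X$ near $X^0$,

$$N(X)=2\mu\epsilon X_1(X_2-X_1)(X_1^2-81/64).$$

Hence, $\Omega\mapsto N(X_\Omega)$ has a simple zero at $1/3$. This forces $\delta\Omega=0$, and then $\delta X=\delta V=0$.

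(d) *Simple eigenvalues.* For $\mu=0$, the points $(X_\Omega,\Omega JX_\Omega)$ form a curve of rest points, so $0$ is an eigenvalue of $\Lambda_0$. To find the others, regard $J$ as a real matrix and complexify $\mathbb R^4$. For $s=i\nu\ne0$, the linearized equations are solved by

$$\delta\Omega=s,\qquad\delta X=Z-JX^0,\qquad\delta V=(s+J/3)Z-JV^0,$$

where $[I+(s+J/3)^2]Z=JY$. This is an eigenvector for $s$ provided that $\langle\delta X,JY\rangle=0$. That condition reads $\mathscr P(\nu)=\mathscr P(0)$, where

$$\mathscr P(\nu)=\frac12\sum_{k=\pm1,\pm2}\frac{k^2(1+k/3)}{(1+k/3)^2-\nu^2}.$$

This equation has a root between any two consecutive poles among $1/3,2/3,4/3,5/3$. Together with their opposites and $0$, these roots give seven distinct eigenvalues. The eigenvalues of $\Lambda_\mu$ therefore remain simple for small $\mu$.

For such $\mu>0$, Lemma 6.1 gives a solution of (26) tending to $(X^0,V^0)$. The corresponding solution of (25) satisfies $\dot\vartheta\to1/3$ and $|\dot x|\to|V^0|>0$, so it turns forever and does not converge. It extends to $(0,+\infty)$ because $P_CT$ is globally Lipschitz. $\square$

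**Remark 6.1.**

(a) The number $\ell^*$ is a worst-case threshold over all Hilbert spaces; a particular problem may allow longer steps. The helix given by Theorem 3.1 may be infinite-dimensional, and we do not assert that its problem has a minimizer. The examples of Sections 4–6 are finite-dimensional and do have minimizers.

(b) Theorem 5.1 determines $\ell^*(\gamma)$ up to absolute constants. We do not know a closed formula for it.
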